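# FIXED POINTS AND VISCOSITY APPROXIMATION FOR LIPSCHITZ $k$-PSEUDO-CONTRACTIONS ON BOUNDED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\eta$-Lipschitz $k$-pseudo-contractive self-mappings of closed convex subsets of Hilbert spaces, where $\eta,k>1$. The usual resolvent argument needs $(k-1)(\eta-1)<2$, and on unbounded domains no iteration that forms affine combinations can do better. We prove that this limit can be passed on bounded domains. There is an absolute constant $\kappa>2$ such that, if $(k-1)(\eta-1)\le\kappa$, then a fixed point exists and approximate fixed points can be computed at a polynomial cost independent of the dimension. Fixed points may fail to exist whenever $(k-1)(\eta-1)>4$. On bounded domains we also obtain a strongly convergent viscosity method for every $k$ below the critical value for existence; that value is not determined. The main tool is a fixed point theorem for bounded closed convex sets in arbitrary Banach spaces. It applies to Lipschitz self-mappings $R$ that are sufficiently close to being affine and for which $I-R$ is bi-Lipschitz.

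*2020 Mathematics Subject Classification.* Primary 47H10; Secondary 47H09, 47J26.

*Key words and phrases.* Pseudo-contraction, fixed point, cohypomonotone operator, viscosity approximation method.

## 1. Introduction

This paper concerns the existence and approximation of fixed points of a mapping $T\colon C\to C$ such that

$$\|Tx-Ty\|\le\eta\|x-y\|\quad\text{and}\quad \|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2 \tag{1.1}$$

for all $x,y\in C$, where $C$ is a nonempty closed convex subset of a Hilbert space and $\eta>1$. We call $T$ an *$\eta$-Lipschitz $k$-pseudo-contraction*. The case $k\le1$ is that of Browder and Petryshyn [5]. For $k=1$, Aoyama [2, Section 5] proved that Ishikawa's two-step mappings [9] form a strongly quasinonexpansive type sequence. He deduced the strong convergence of the viscosity approximation method [12]

$$x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)U_nx_n, \tag{1.2}$$

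where $U_n$ is Ishikawa's mapping and $f_n$ is contraction-like. We ask how large $k$ may be if $U_n$ is allowed any finite number of evaluations of $T$.

The second inequality in (1.1) says that $I-T$ is $\rho$-cohypomonotone with $\rho=(k-1)/2$. The resolvent of such an operator with parameter $\lambda$ is well behaved for $\lambda>\rho$, provided that it exists [7, 3]. The contraction principle constructs it for $\lambda<1/(\eta-1)$. These two requirements are compatible exactly when

$$(k-1)(\eta-1)<2. \tag{1.3}$$

The closest work that we know is that of Alacaoglu, Kim, and Wright [1]. They used this reasoning to solve $\rho$-cohypomonotone inclusions with an $L$-Lipschitz part for $\rho L<1$, and they record the conjecture that first-order methods cannot go beyond $\rho=1/L$. On unbounded domains, (1.3) is indeed the limit for iterations that form affine combinations (Example 4.3). Boundedness alone does not give fixed points of Lipschitz mappings [11]. See Diakonikolas [8] for algorithms under a different restriction on the expansion of $T$.

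Let $k^*(\eta)$ be the supremum of all $k$ such that every $\eta$-Lipschitz $k$-pseudo-contractive self-mapping of a nonempty *bounded* closed convex subset of a Hilbert space has a fixed point. We prove that, for an absolute constant $\kappa$,

$$2<\kappa\le\bigl(k^*(\eta)-1\bigr)(\eta-1)\le4\qquad\text{for all }\eta>1. \tag{1.4}$$

For every $k<k^*(\eta)$ we then construct mappings $U_n$ for which (1.2) converges strongly on bounded domains. This extends [2, Theorem 5.4], for such domains, to the largest possible range of $k$, except perhaps for its endpoint. We also show that $\rho=1/L$ is not the limit for cohypomonotone inclusions with bounded domain. We do not find $k^*(\eta)$ exactly, and our proof gives no numerical estimate of $\kappa-2$ or of the exponents in the complexity bounds.

Once (1.3) fails, the fixed point may be repelling, and the reduction to a quasinonexpansive mapping used in [2] becomes impossible (Example 4.4). We argue instead by induction on the length scale. At scales much larger than the diameter of $C$, the relevant equations are trivially solved up to a small relative error. The main step shows that, for nearly affine mappings, an approximate solver at one scale yields one at half that scale, using only convex combinations.

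Section 2 collects definitions and auxiliary facts. Section 3 contains the fixed point theorem in Banach spaces (Theorem 3.2) and its consequence for resolvents. We prove (1.4) in Section 4 and the strong convergence theorem in Section 5. Section 6 treats inclusions.

## 2. Preliminaries

All spaces are real, all convex sets are nonempty, and $H$ stands for a Hilbert space. We write $\mathrm F(T)$ for the fixed point set of $T$ and $P_C$ for the metric projection onto $C$.

A self-mapping $R$ of a convex subset $C$ of a normed space is called *$\delta$-affine* if

$$\|R(\tau x+(1-\tau)y)-\tau Rx-(1-\tau)Ry\|\le\delta\|x-y\|$$

for all $x,y\in C$ and $\tau\in[0,1]$.

A *formula* in one or more mappings is a finite list of instructions that starts from one input point. Each instruction either forms a convex combination, with fixed coefficients, of points already obtained, or applies one of the mappings to such a point. The last point is the output, and the *length* is the number of applications of the mappings. A formula does not depend on the space, the set, or the mappings. We write $E(R)x$ or $E(R,W)x$ for its output with input $x$. For example, Ishikawa's mapping is a formula of length two.

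An operator $A\subset H\times H$ is *$\rho$-cohypomonotone* if $\langle x-y,a-b\rangle\ge-\rho\|a-b\|^2$ for all $(x,a),(y,b)\in A$. It is *$\nu$-hypomonotone* if $\langle x-y,a-b\rangle\ge-\nu\|x-y\|^2$ for all such pairs. We put $J_\lambda=(I+\lambda A)^{-1}$.

If $T$ is $\eta$-Lipschitz, then $I-T$ is $(\eta-1)$-hypomonotone. For $k>1$, put $\rho=(k-1)/2$ and $\gamma(k)=1+1/\rho$. Expanding squares shows that the second inequality in (1.1) is equivalent to the $\rho$-cohypomonotonicity of $I-T$, and also to

$$\bigl\langle Tx-Ty-(x-y),\,Tx-Ty-\gamma(k)(x-y)\bigr\rangle\ge0. \tag{2.1}$$

A mapping $S$ is *firmly nonexpansive* if

$$\|Sx-Sy\|^2+\|(I-S)x-(I-S)y\|^2\le\|x-y\|^2$$

for all $x,y$ in its domain. A nonexpansive self-mapping of a bounded closed convex subset of $H$ has a nonempty closed convex fixed point set [4].

The next lemma is known; see [7, 3]. We include the short argument.

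**Lemma 2.1.** *Let $C\subset H$ be convex, $A\subset C\times H$ a $\rho$-cohypomonotone operator, $\lambda>\rho>0$, and $\beta=1-\rho/\lambda$. Then $J_\lambda$ is single-valued and $(1+1/\beta)$-Lipschitz on its domain. If this domain contains $C$, then $S=(1-\beta)I+\beta J_\lambda$ is a firmly nonexpansive self-mapping of $C$ with $\mathrm F(S)=A^{-1}0$.*

*Proof.* For $(x,a),(y,b)\in A$, put $h=x-y$ and $g=a-b$. Then $\langle\lambda g,h+\lambda g\rangle\ge\beta\|\lambda g\|^2$. Hence $\|\lambda g\|\le\|h+\lambda g\|/\beta$, which gives the first assertion. Since $I-S=\beta(I-J_\lambda)$, the same inequality gives

$$\langle(I-S)z-(I-S)z',z-z'\rangle\ge\|(I-S)z-(I-S)z'\|^2$$

for $z,z'\in C$. This is firm nonexpansiveness. Finally, $Sz=z$ if and only if $J_\lambda z=z$, that is, $0\in Az$. $\square$

The following estimate is a Hilbert space form of an observation of Bruck [6].

**Lemma 2.2.** *Let $R$ be a self-mapping of a convex set $C\subset H$, $\Psi=I-R$, and $q\in(0,1]$. If $q\|x-y\|\le\|\Psi x-\Psi y\|\le\|x-y\|$ for all $x,y\in C$, then $R$ is $\frac12\sqrt{1-q^2}$-affine.*

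*Proof.* For $z=\tau x+(1-\tau)y$ we have

$$\begin{aligned}
\|Rz-\tau Rx-(1-\tau)Ry\|^2
&=\tau\|\Psi z-\Psi x\|^2+(1-\tau)\|\Psi z-\Psi y\|^2-\tau(1-\tau)\|\Psi x-\Psi y\|^2\\
&\le\tau(1-\tau)(1-q^2)\|x-y\|^2. \qquad\square
\end{aligned}$$

Let $F\subset C$ be closed convex subsets of $H$. We call $(\{\alpha_n\},\{f_n\},u)$ *admissible for $F$ in $C$* if the following hold:

- $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum_n\alpha_n=\infty$;
- each $f_n$ is a self-mapping of $C$, and there is $\theta\in[0,1)$ such that $\|f_n(x)-f_n(z)\|\le\theta\|x-z\|$ for all $n$, $x\in C$, and $z\in F$;
- $u\in C$ and $f_n(P_Fu)\to u$.

We use the following case of [2, Theorem 3.1]. Its hypotheses make the constant sequence $\{S\}$ strongly quasinonexpansive type, and $I-S$ is demiclosed because $S$ is nonexpansive.

**Theorem 2.3** ([2]). *Let $S\colon H\to H$ be nonexpansive with $F=\mathrm F(S)\ne\emptyset$. Suppose that $\|Sx-z\|^2\le\|x-z\|^2-\frac12\|x-Sx\|^2$ for all $x\in H$ and $z\in F$. If $(\{\alpha_n\},\{f_n\},u)$ is admissible for $F$ in $H$, then every sequence satisfying (1.2) with $U_n=S$ converges strongly to $P_Fu$.*

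Since $f_n$ may depend on $n$, errors can be absorbed into it.

**Lemma 2.4.** *Let $S$ be a firmly nonexpansive self-mapping of a closed convex set $C\subset H$ with $F=\mathrm F(S)\neq\emptyset$, and let $(\{\alpha_n\},\{f_n\},u)$ be admissible for $F$ in $C$. Suppose that $U_n\colon C\to C$ and $\sup_{x\in C}\|U_nx-Sx\|/\alpha_n\to0$. Then every sequence in $C$ satisfying (1.2) converges strongly to $P_Fu$.*

*Proof.* The mapping $SP_C$ is nonexpansive and has fixed point set $F$. For $x\in H$ and $z\in F$,

$$\|SP_Cx-z\|^2\le\|x-z\|^2-\|x-P_Cx\|^2-\|P_Cx-SP_Cx\|^2\le\|x-z\|^2-\tfrac12\|x-SP_Cx\|^2.$$

Given the sequence $\{x_n\}$, put $\tilde f_n(x)=f_n(P_Cx)+(1-\alpha_n)(U_nx_n-Sx_n)/\alpha_n$. Then $(\{\alpha_n\},\{\tilde f_n\},u)$ is admissible for $F$ in $H$, and $x_{n+1}=\alpha_n\tilde f_n(x_n)+(1-\alpha_n)SP_Cx_n$. Hence Theorem 2.3 applies. $\square$

## 3. Main results

For a self-mapping $R$ of a convex set and a fixed $\omega\in(0,1)$, write

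$$r(y,x)=(1-\omega)y+\omega Rx-x.$$

We begin by showing that an approximate solver $W$ of the equations $r(y,x)=0$ can be improved. It is essential that the required accuracy $c$ does not depend on the desired accuracy $c'$.

**Lemma 3.1.** *Let $L,M\ge1$ and $\omega\in(0,1)$. There exists $c\in(0,1/2]$ such that, for every $c'>0$, there are $\delta>0$ and a formula $E$ in two mappings with the following property. Let $C$ be a convex subset of a normed space with $0\in C$. Let $R\colon C\to C$ be $L$-Lipschitz and $\delta$-affine with $\|R0\|\le1$, and let $W\colon C\to C$ satisfy*

$$\|Wy\|\le M(1+\|y\|)\quad\text{and}\quad\|r(y,Wy)\|\le c(1+\|y\|) \tag{3.1}$$

*for all $y\in C$. Then $\|r(y,E(R,W)y)\|\le c'$ for all $y\in C$ with $\|y\|\le1$.*

*Proof.* Put $M_1=(M+1)/(1-\omega)$, choose an integer $n\ge16M_1^2$, and set

$$\Lambda=(L+1)^n,\qquad c=\frac{1-\omega}{16M_1\Lambda}.$$

In Steps 1–4 we assume that $R$ is affine, and we construct $E$.

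*Step 1: passage to a cone.* The mapping $R$ extends to an affine mapping of $\operatorname{span}C$. Its linear part $R_0$ has norm at most $L$, because every vector in $\operatorname{span}C$ is a multiple of a difference of two points of $C$. Give $\operatorname{span}C\times\mathbb R$ the norm $\|(\xi,t)\|=\|\xi\|+|t|$, and define

$$K=\{t(x,1):x\in C,\ t\ge0\},\qquad P(\xi,t)=\omega(R_0\xi+tR0,\,t),\qquad Q=I-P.$$

Then $K$ is a convex cone, $P$ is linear, $P(x,1)=\omega(Rx,1)$, $PK\subset K$, and $\|P\|\le L+1$. Define $\hat W\colon K\to K$ by $\hat W(t(y,1))=\frac{t}{1-\omega}(Wy,1)$. For $v=t(y,1)$ we have $v-Q\hat Wv=\frac t{1-\omega}(r(y,Wy),0)$. Thus (3.1) gives

$$\|\hat Wv\|\le M_1\|v\|\quad\text{and}\quad\|v-Q\hat Wv\|\le\frac{\|v\|}{16M_1\Lambda} \tag{3.2}$$

for $v\in K$. The linear operators

$$G=\frac1n\sum_{j=0}^{n-1}P^j,\qquad N=\frac1n\sum_{j=1}^{n-1}\sum_{i=0}^{j-1}P^i$$

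preserve $K$, commute with $Q$, and satisfy

$$\|G\|\le\Lambda,\quad\|N\|\le n\Lambda,\quad QG=\tfrac1n(I-P^n),\quad QN=I-G.$$

For $v\in K$, put $Dv=\frac1nP^n\hat Wv$ and $Zv=Gv+Dv$. Both belong to $K$. Since $Zv=\frac1n\hat Wv+G(v-Q\hat Wv)$, it follows from (3.2) that

$$\|Zv\|\le\frac{\|v\|}{8M_1}. \tag{3.3}$$

*Step 2: a solution in $K-K$.* For $v\in K$ and $w=\hat Wv$, define three elements of $K$ by

$$Xv=Nv+Gw,\qquad Yv=Gv+GPw+Dw,\qquad Y'v=Zw.$$

Both $v-QXv$ and $Yv-Y'v$ are equal to $G(v-Qw)$, whose norm is at most $\|v\|/16$. Also $\|Y'v\|\le\|v\|/8$ by (3.2) and (3.3). Hence, with $M_2=\Lambda(n+M_1)$,

$$v=QXv+Yv-Y'v,\qquad\|Yv\|+\|Y'v\|\le\tfrac12\|v\|,\qquad\|Xv\|\le M_2\|v\|. \tag{3.4}$$

Fix $v\in K$. Starting from $u_0=v$ and $u_0'=a_0=b_0=0$, define

$$\begin{aligned}
a_{i+1}&=a_i+Xu_i,& u_{i+1}&=Yu_i+Y'u_i',\\
b_{i+1}&=b_i+Xu_i',& u_{i+1}'&=Y'u_i+Yu_i'.
\end{aligned}$$

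All these vectors lie in $K$. By (3.4) and induction, $v=Q(a_i-b_i)+u_i-u_i'$ and $\|u_i\|+\|u_i'\|\le2^{-i}\|v\|$. Consequently,

$$\|v-Q(a_i-b_i)\|\le2^{-i}\|v\|\quad\text{and}\quad\|b_i\|\le2M_2\|v\|.$$

*Step 3: removal of the negative part.* For $a,b\in K$, put

$$a^+=Nv+Ga+Db,\qquad b^+=Zb.$$

Then $a^+,b^+\in K$, $\|b^+\|\le\|b\|/2$, and $a^+-b^+=Nv+G(a-b)$. The last identity yields

$$v-Q(a^+-b^+)=G\bigl(v-Q(a-b)\bigr).$$

Apply this operation $j$ times to $(a_i,b_i)$. Since $\|Q\|\le L+2$, the first component $a\in K$ of the result satisfies

$$\|v-Qa\|\le\bigl(\Lambda^j2^{-i}+(L+2)2^{1-j}M_2\bigr)\|v\|.$$

We choose first $j$ and then $i$ so that the factor in parentheses is at most $\min\{1,c'\}/8$.

*Step 4: return to $C$.* Let $v=(y,1)$ with $\|y\|\le1$. Write $a=\tau(x,1)$ and $v-Qa=(\xi,\zeta)$. Then

$$\xi=y-\tau(x-\omega Rx),\qquad\zeta=1-(1-\omega)\tau,\qquad\|\xi\|+|\zeta|\le\tfrac14\min\{1,c'\}.$$

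Hence $\tau\ge3/4$ and $\tau\,r(y,x)=\xi-\zeta y$, so that $\|r(y,x)\|\le c'/3$.

The vector $a$ was obtained from $v$ by sums, nonnegative multiples, and applications of $P$ and $\hat W$, all within $K$. The last coordinate of each intermediate vector depends only on $L,M,\omega$, and $c'$. Omitting the zero vectors and dividing the others by their last coordinates, we obtain a formula $E$ such that $x=E(R,W)y$.

We arrange $E$ so that each value of $\hat W$ is computed once and reused within a round of Step 2 or Step 3. The estimates then require only that every computed value of $W$ satisfies (3.1). In particular, they remain valid if different calls with the same argument return different values.

*Step 5: the nearly affine case.* Suppose that no $\delta>0$ works for this $E$. For each positive integer $l$, take $C_l,R_l,W_l,y_l$ that satisfy the hypotheses with $\delta=1/l$ and violate the conclusion. Consider the space of bounded sequences $(x_l)$, with $x_l$ in the $l$-th normed space, modulo null sequences. Give it the norm $\limsup_l\|x_l\|$.

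The classes of bounded sequences with $x_l\in C_l$ form a convex set containing $0$. On it, $\mathbf R(x_l)=(R_lx_l)$ is a well-defined affine $L$-Lipschitz self-mapping with $\|\mathbf R0\|\le1$. Running $E$ from $y_l$ in each $C_l$ produces bounded sequences, by (3.1) and the bound $\|R_lx\|\le1+L\|x\|$. Their classes form a run of $E$ for $\mathbf R$ in which every call of $W$ satisfies (3.1). By Step 4, the upper limit of the norms of the final residuals is at most $c'/3$. But each of these norms exceeds $c'$, a contradiction. $\square$

We can now prove the fixed point theorem. It needs no compactness and no assumption on the geometry of the space.

**Theorem 3.2.** *Let $L\ge1$ and $m\in(0,1]$. There exist $\delta>0$, $a>0$, and formulas $E_\varepsilon$ of length at most $\varepsilon^{-a}$, for $0<\varepsilon\le1/2$, with the following property. Let $C$ be a bounded closed convex subset of a Banach space, and let $R\colon C\to C$ be an $L$-Lipschitz $\delta$-affine mapping such that*

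$$\|(I-R)x-(I-R)y\|\ge m\|x-y\| \tag{3.5}$$

*for all $x,y\in C$. Then $R$ has a unique fixed point $p$, and $\|E_\varepsilon(R)x-p\|\le\varepsilon\operatorname{diam}C$ for every $x\in C$.*

*Proof.* Put $M=4/m$ and $\omega=16/(16+m)$. Take $c$ from Lemma 3.1, and then take $\delta$ and $E$ for $c'=c/(2+2M)$. Note that $c'\le1/20$. We may assume that $d=\operatorname{diam}C>0$. With $\Psi=I-R$, we have

$$\Psi x=\frac m{16}(y-x)-\frac1\omega r(y,x). \tag{3.6}$$

We first observe that, for $x,y,z\in C$ and $s>0$,

$$\|\Psi z\|\le s\ \text{ and }\ \|r(y,x)\|\le\tfrac12(s+\|y-z\|)\quad\Longrightarrow\quad\|x-z\|\le M(s+\|y-z\|). \tag{3.7}$$

Indeed, (3.5) and (3.6) give

$$m\|x-z\|\le\|\Psi x\|+s\le\tfrac m{16}\|x-z\|+2(s+\|y-z\|).$$

Let $p_0\in C$ be arbitrary, and define

$$s_i=2^{-i}d/c,\qquad W_0=I,\qquad W_{i+1}=E(R,W_i),\qquad p_{i+1}=W_{i+1}p_i.$$

We claim that, for every $i\ge0$,

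$$\|\Psi p_i\|\le s_i\quad\text{and}\quad\|r(y,W_iy)\|\le c(s_i+\|y-p_i\|)\ \text{ for all }y\in C. \tag{3.8}$$

For $i=0$, both left-hand sides are at most $d=cs_0$. Assume (3.8) for some $i$. Fix $y\in C$, move the origin to $p_i$, and divide the norm by $s_i+\|y-p_i\|$. The mapping $R$ remains $L$-Lipschitz and $\delta$-affine, and now $\|R0\|\le1$ and $\|y\|\le1$. By (3.8) and (3.7), $W_i$ satisfies (3.1) on all of $C$. Thus Lemma 3.1 gives, in the original norm,

$$\|r(y,W_{i+1}y)\|\le c'(s_i+\|y-p_i\|). \tag{3.9}$$

Taking $y=p_i$ and using (3.7) and (3.6), we obtain

$$\|p_{i+1}-p_i\|\le Ms_i\quad\text{and}\quad\|\Psi p_{i+1}\|\le\tfrac14s_i+2c's_i\le s_{i+1}.$$

Moreover, $s_i+\|y-p_i\|\le(2+2M)(s_{i+1}+\|y-p_{i+1}\|)$ for every $y\in C$. Together with (3.9), this proves (3.8) for $i+1$.

It follows that $\{p_i\}$ converges to a fixed point $p$, with $\|p_i-p\|\le2Ms_i$. Uniqueness follows from (3.5). If $E$ has length at most $b\ge1$, then $W_i$ is a formula in $R$ of length at most $(2b)^i$. Hence $p_i$ is obtained from $p_0$ by a formula of length at most $2(2b)^i$. Taking the least $i$ with $2^{1-i}M/c\le\varepsilon$ gives $E_\varepsilon$. $\square$

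For the rest of the paper, let $\delta$ be the constant of Theorem 3.2 for $L=2$ and $m=1/2$, and put

$$\sigma=\min\{1/3,\delta^2\},\qquad\kappa=\frac2{1-\sigma^2}>2.$$

From now on $\varepsilon\in(0,1/2]$, and the exponent $a$ denotes an absolute constant that may change from one statement to another.

**Theorem 3.3.** *Let $C$ be a bounded closed convex subset of $H$ with diameter $d$. Let $A\subset C\times H$ be $\nu$-hypomonotone and $\rho$-cohypomonotone, where $\nu,\rho>0$ and $\rho\nu\le\kappa/2$. Put*

$$\mu=\frac1{(1+\sigma)\nu},\qquad\lambda=\frac1{(1-\sigma)\nu},$$

*and suppose that the domain of $J_\mu$ contains $C$. Then $\lambda>\rho$, the domain of $J_\lambda$ contains $C$, and $A^{-1}0$ is nonempty, closed, and convex. Moreover, there is a formula in $J_\mu$, depending only on $\varepsilon$ and of length at most $\varepsilon^{-a}$, that approximates $J_\lambda$ on $C$ within $\varepsilon d$.*

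*Proof.* By enlarging $\rho$, we may assume that $\rho\nu=1/(1-\sigma^2)$. Then

$$\lambda=(1+\sigma)\rho,\qquad\lambda+\mu=2\rho,\qquad\mu^{-1}+\lambda^{-1}=2\nu.$$

Let $(h,g)$ be the difference of two elements of $A$. Since $\langle h+\mu g,h\rangle\ge(1-\mu\nu)\|h\|^2$, the mapping $J_\mu$ is single-valued and $(1+1/\sigma)$-Lipschitz. We also have

$$\begin{aligned}
\|h+\lambda g\|^2-\|h+\mu g\|^2&=2(\lambda-\mu)\bigl(\langle h,g\rangle+\rho\|g\|^2\bigr)\ge0,\\
\|\mu^{-1}h+g\|^2-\|\lambda^{-1}h+g\|^2&=2(\mu^{-1}-\lambda^{-1})\bigl(\langle h,g\rangle+\nu\|h\|^2\bigr)\ge0.
\end{aligned}$$

Therefore, with $q=\mu/\lambda=(1-\sigma)/(1+\sigma)\ge1/2$,

$$q\|h+\mu g\|\le q\|h+\lambda g\|\le\|h+\mu g\|. \tag{3.10}$$

Fix $z\in C$, and define $R\colon C\to C$ by $Ru=qz+(1-q)J_\mu u$. If $u=x+\mu v$ with $(x,v)\in A$, then

$$u-Ru=q(x+\lambda v-z). \tag{3.11}$$

By (3.10) and (3.11), $R$ satisfies the hypothesis of Lemma 2.2. Thus $R$ is $2$-Lipschitz and satisfies (3.5) with $m=1/2$. It is $\delta$-affine because $\frac12\sqrt{1-q^2}\le\sqrt\sigma\le\delta$.

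Theorem 3.2 gives a fixed point $p$ of $R$. By (3.11), $z$ belongs to the domain of $J_\lambda$, and $J_\lambda z=J_\mu p$. The assertion on $A^{-1}0$ now follows from Lemma 2.1 and [4]. The required formula is $z\mapsto J_\mu\bigl(E_{\varepsilon'}(R)z\bigr)$ with $\varepsilon'=\varepsilon/(1+1/\sigma)$. $\square$

**Corollary 3.4.** *In addition to the hypotheses of Theorem 3.3, suppose that, for each $u\in C$, $J_\mu u$ is the fixed point of a $b$-Lipschitz mapping $\Gamma_u\colon C\to C$, where $b\in(0,1)$. Then, starting from any $z\in C$, each of the following can be computed by fixed convex combinations and at most $K_b\varepsilon^{-a}$ evaluations of the mappings $\Gamma_u$, where $K_b$ depends only on $b$:*

1. *a point within $\varepsilon d$ of $J_\lambda z$;*
2. *a point within $\varepsilon d$ of some $x$ for which there is $v\in Ax$ with $\|v\|\le\varepsilon\nu d$.*

*Proof.* (1) Take the formula of Theorem 3.3 for $\varepsilon/2$, and let $\ell$ be its length. Replace each evaluation $J_\mu u$ by $\Gamma_u^iu$, which differs from it by at most $b^id$. By the Lipschitz bound for $J_\mu$, the output changes by at most $(1+1/\sigma)^\ell b^id$. It therefore suffices to take $i$ of order $\ell+\log(1/\varepsilon)$.

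(2) Enlarge $\rho$ as above, and let $S$ be as in Lemma 2.1, so that $\beta=\sigma/(1+\sigma)$. Put $z_n=S^nz$. The numbers $\|z_n-z_{n+1}\|^2$ are nonincreasing, and their sum is at most $d^2$ because $S$ is firmly nonexpansive and has a fixed point. For $x=J_\lambda z_n$, the vector $v=(z_n-z_{n+1})/(\beta\lambda)$ belongs to $Ax$, and

$$\|v\|\le\frac{\nu d}{\beta\sqrt{n+1}}.$$

Take $n=\lceil(\beta\varepsilon)^{-2}\rceil$, and compute every value of $J_\lambda$ by (1) with accuracy $\varepsilon'd$. Since $S$ is nonexpansive, the error in $x$ is at most $(1+n(1+1/\beta))\varepsilon'd$. A number $\varepsilon'$ of order $\varepsilon^3$ suffices. $\square$

## 4. Application to a $k$-pseudo-contraction

In this section we prove (1.4). For the upper bound we need a mapping of $\ell^2$. Let $p_j$ be the $j$-th prime. For $x\in\ell^2$ and a positive integer $n=\prod_jp_j^{m_j}$, put

$$(\Phi x)_n=e^{-\|x\|^2/2}\prod_j\frac{x_j^{m_j}}{\sqrt{m_j!}},$$

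with $0^0=1$. This is the normalized exponential vector of the symmetric Fock space [13], whose basis we have indexed by the positive integers. Multiplying exponential series gives $\langle\Phi x,\Phi y\rangle=e^{-\|x-y\|^2/2}$. In particular,

$$\|\Phi x\|=1\quad\text{and}\quad\|\Phi x-\Phi y\|^2=2\bigl(1-e^{-\|x-y\|^2/2}\bigr)\le\|x-y\|^2. \tag{4.1}$$

We order $\ell^2$ coordinatewise. Clearly $\Phi x\ge0$ if $x\ge0$.

**Lemma 4.1.** *If $x,y\ge0$, then $\langle x,\Phi x\rangle\le2$ and $\langle x-y,\Phi x-\Phi y\rangle\le2\|\Phi x-\Phi y\|^2$.*

*Proof.* Let $0\le h\le x$, $\varphi=\Phi x$, and $s_n=\sum_{j\ge n}h_j^2$. Since $p_j>j$, an integer $n\le N$ involves only primes $p_j$ with $j<N$. Hence

$$\sum_{n\le N}\varphi_n^2\le e^{-\|x\|^2}\prod_{j<N}e^{x_j^2}\le e^{-s_N}.$$

For $s>0$, the set $\{n:s_n>s\}$ is a finite initial segment, so $\sum_{s_n>s}\varphi_n^2\le e^{-s}$. It follows that

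$$\sum_n\varphi_n^2e^{s_n/2}=1+\int_0^{s_1}\tfrac12e^{s/2}\sum_{s_n>s}\varphi_n^2\,ds\le2-e^{-s_1/2}.$$

Since $h_n^2=s_n-s_{n+1}$, we also have

$$\sum_nh_n^2e^{-s_n/2}\le\int_0^{s_1}e^{-s/2}\,ds=2-2e^{-s_1/2}.$$

As $2h_n\varphi_n\le\varphi_n^2e^{s_n/2}+h_n^2e^{-s_n/2}$, we obtain

$$\langle h,\Phi x\rangle\le2-\tfrac32e^{-\|h\|^2/2}. \tag{4.2}$$

The choice $h=x$ gives the first assertion.

Put $t=\|x-y\|^2$. If $t\le2$, then (4.1) gives $\|\Phi x-\Phi y\|^2\ge t/2$, and the second assertion follows from the Schwarz inequality. Suppose that $t>2$. Let $h$ and $h'$ be the positive and negative parts of $x-y$. Then $h\le x$, $h'\le y$, and $\|h\|^2+\|h'\|^2=t$. By (4.2), convexity of the exponential function, and $e^{t/4}\ge4/3$,

$$\langle x-y,\Phi x-\Phi y\rangle\le\langle h,\Phi x\rangle+\langle h',\Phi y\rangle\le4-3e^{-t/4}\le4-4e^{-t/2}=2\|\Phi x-\Phi y\|^2.\qquad\square$$

**Theorem 4.2.** *Let $\eta,k>1$.*

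1. *Suppose that $(k-1)(\eta-1)\le\kappa$. Then every $\eta$-Lipschitz $k$-pseudo-contractive self-mapping $T$ of a bounded closed convex set $C\subset H$ has a fixed point. Moreover, there is a formula in $T$, depending only on $\eta$ and $\varepsilon$, that takes every point of $C$ to a point $x$ with $\|x-Tx\|\le\varepsilon\operatorname{diam}C$. Its length is at most $K_\eta\varepsilon^{-a}$, where $K_\eta$ depends only on $\eta$.*
2. *Suppose that $(k-1)(\eta-1)>4$. Then $C=\{x\in\ell^2:x\ge0,\ \|x\|\le1\}$ has an $\eta$-Lipschitz $k$-pseudo-contractive self-mapping $T$ with $\inf_{x\in C}\|x-Tx\|>0$.*

*In particular, (1.4) holds.*

*Proof.* (1) Put $A=I-T$, $\nu=\eta-1$, and $\rho=(k-1)/2$, and let $\mu$ be as in Theorem 3.3. For $u\in C$, the mapping $\Gamma_ux=(u+\mu Tx)/(1+\mu)$ is a contraction of $C$ with constant $\mu\eta/(1+\mu)<1$. Its fixed point is $J_\mu u$. Theorem 3.3 now shows that $\mathrm F(T)=A^{-1}0$ is nonempty. Since $A$ is $(1+\eta)$-Lipschitz, the point $\tilde x$ given by Corollary 3.4(2) satisfies $\|A\tilde x\|\le2\eta\varepsilon\operatorname{diam}C$. It remains to replace $\varepsilon$ by $\varepsilon/(2\eta)$.

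(2) Choose $\ell>\max\{\eta,4\}$ such that $4(\ell-1)/(\ell-4)\le(k-1)(\eta-1)$. By (4.1), $T_0x=\Phi(\ell x)$ defines an $\ell$-Lipschitz self-mapping of $C$. Lemma 4.1 gives

$$\|T_0x-T_0y\|^2-\tfrac\ell2\langle x-y,T_0x-T_0y\rangle\ge0.$$

Thus $T_0$ satisfies (2.1) with $\ell/2-1$ in place of $\gamma(k)$. In other words, $I-T_0$ is $2/(\ell-4)$-cohypomonotone. Lemma 4.1 also gives

$$\|T_0x-x\|\ge\langle T_0x-x,T_0x\rangle\ge1-2/\ell.$$

Put $\tau=(\eta-1)/(\ell-1)$ and $T=(1-\tau)I+\tau T_0$. Then $T$ is an $\eta$-Lipschitz self-mapping of $C$, and $\|x-Tx\|\ge\tau(1-2/\ell)$ for all $x\in C$. Finally, $I-T=\tau(I-T_0)$ is cohypomonotone with constant

$$\frac2{\tau(\ell-4)}\le\frac{k-1}2.\qquad\square$$

The first example below explains the role of boundedness. The second shows that Theorem 4.2(1) covers mappings that (1.3) does not.

**Example 4.3.** Let $V$ be the shift $(Vx)_j=x_{j-1}$ on $\ell^2(\mathbb Z)$, and let $T=I-(\eta-1)V$. Then $T$ satisfies (1.1) with $(k-1)(\eta-1)=2$, and $\mathrm F(T)=\{0\}$. The closed affine subspace

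$$\{x:x_0=1,\ x_j=0\text{ for }j<0\}$$

is invariant under $T$, and $\|x-Tx\|\ge\eta-1$ on it. Hence no iteration that starts there and uses only evaluations of $T$ and affine combinations can produce approximate fixed points, however its coefficients are chosen.

**Example 4.4.** Let $0<t\le1$, and identify $\mathbb R^2$ with $\mathbb C$. We use a logarithmic twist, as in John [10]:

$$\Theta x=e^{i\vartheta(|x|)}x,\qquad\vartheta(s)=\min\{\pi,\,t\max\{0,-\log s\}\},\qquad\Theta0=0.$$

Both $\Theta$ and $\Theta^{-1}$ are $(1+t)$-Lipschitz. Let $D=\operatorname{diag}(1,1+t)$ and $T=I-\Theta D$. We have $|Tx|\le t|x|$ if $|Dx|\ge1$, and $|Tx|\le2$ otherwise. Thus $T$ maps the closed disc $C$ with center $0$ and radius $4$ into itself.

The mapping $T$ satisfies (1.1) with $\eta-1=(1+t)^2$ and $k-1=2(1+t)$, so Theorem 4.2(1) applies for small $t$. Near its unique fixed point $0$, however, $T=\operatorname{diag}(2,2+t)$. Therefore any constants for which $T$ satisfies (1.1) have $\eta\ge2+t$ and $k\ge3$, and so $(k-1)(\eta-1)>2$.

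Near $0$, every formula in $T$ is a convex combination of powers of this matrix. Hence no formula in $T$ is a quasinonexpansive mapping with fixed point set $\{0\}$.

**Remark 4.5.** The mapping $T_0$ in the proof of Theorem 4.2(2) satisfies (3.5) with $m=1$. For any given $\delta>0$, the mapping $(1-\tau)I+\tau T_0$ is $2$-Lipschitz and $\delta$-affine when $\tau>0$ is small. Thus neither $\delta$-affinity nor (3.5) can be omitted from Theorem 3.2.

## 5. Strong convergence theorem for a $k$-pseudo-contraction

We now show that, on bounded domains, the viscosity method works for all $k<k^*(\eta)$. The first step turns existence into a uniform finite search.

**Lemma 5.1.** *Let $\eta>1$, $k<k^*(\eta)$, and $\xi>0$. There is a finite family $\mathcal E$ of formulas, depending only on $\eta,k,\xi$, with the following property. For every $\eta$-Lipschitz $k$-pseudo-contractive self-mapping $T$ of a bounded closed convex subset $C$ of a Hilbert space and every $z\in C$, there is $E\in\mathcal E$ such that $x=E(T)z$ satisfies $\|x-Tx\|\le\xi\operatorname{diam}C$.*

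*Proof.* Enumerate the formulas with rational coefficients as $E_1,E_2,\dots$. If the assertion fails, then for each $l$ there is a counterexample $H_l,C_l,T_l,z_l$ for the family $\{E_1,\dots,E_l\}$. We may assume that $z_l=0$ and $\operatorname{diam}C_l=1$.

The ultraproduct of the spaces $H_l$ along a free ultrafilter is a Hilbert space. The classes of sequences $(x_l)$ with $x_l\in C_l$ form a bounded convex set. The self-mapping $\mathbf T(x_l)=(T_lx_l)$ of this set satisfies (1.1), and so does its continuous extension to the closure.

The set $\{E_i(\mathbf T)0:i\ge1\}$ is invariant under $\mathbf T$ and under rational convex combinations. Its closure is therefore a bounded closed convex invariant set. On this set, $\|x-\mathbf Tx\|\ge\xi$. This contradicts $k<k^*(\eta)$. $\square$

Let $1<k<k^*(\eta)$. Choose $k'\in(k,k^*(\eta))$, and put

$$t=\frac{\gamma(k')}{\gamma(k)},\qquad\lambda=\frac t{1-t},\qquad\rho=\frac{k-1}2,\qquad\beta=1-\frac\rho\lambda.$$

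Since $1/\gamma(k)<t<1$, we have $\lambda>\rho$ and $\beta\in(0,1)$. Given a sequence $\{\alpha_n\}$ in $(0,1]$, let $\mathcal E_n$ be the family of Lemma 5.1 for $\eta$, $k'$, and $\xi=\alpha_n/n$.

For $T\colon C\to C$ and $z\in C$, put $T_zx=(1-t)z+tTx$. Let $V_nz$ be a minimizer of $\|x-T_zx\|$ among the finitely many points $x=E(T_z)z$ with $E\in\mathcal E_n$, and define

$$U_n=(1-\beta)I+\beta V_n. \tag{5.1}$$

The number of evaluations of $T$ needed for $U_nz$ does not depend on $H$, $C$, $T$, or $z$.

**Theorem 5.2.** *Let $\eta>1$ and $1<k<k^*(\eta)$. Let $T$ be an $\eta$-Lipschitz $k$-pseudo-contractive self-mapping of a bounded closed convex set $C\subset H$. Then $F=\mathrm F(T)$ is nonempty, closed, and convex. If $(\{\alpha_n\},\{f_n\},u)$ is admissible for $F$ in $C$, then, for every $x_1\in C$, the sequence given by (1.2) and (5.1) converges strongly to $P_Fu$.*

*Proof.* Let $x,y,z\in C$ and $h=x-y$. By (2.1), $T_zx-T_zy$ lies outside the open ball that has the segment $[th,\gamma(k')h]$ as a diameter. This ball contains the open ball with diameter $[h,\gamma(k')h]$. Hence $T_z$ satisfies (2.1) with $k'$ in place of $k$. It is also $\eta$-Lipschitz, so it has a fixed point.

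With $A=I-T$, we have

$$x-T_zx=(1-t)(x+\lambda Ax-z). \tag{5.2}$$

Thus the domain of $J_\lambda$ contains $C$. By Lemma 2.1, $S=(1-\beta)I+\beta J_\lambda$ is a firmly nonexpansive self-mapping of $C$ with $\mathrm F(S)=F$. This proves the first assertion.

The Lipschitz bound in Lemma 2.1, (5.2), and the choice of $V_nz$ give

$$\|U_nz-Sz\|=\beta\|V_nz-J_\lambda z\|\le\frac{1+\beta}{1-t}\cdot\frac{\alpha_n}n\operatorname{diam}C$$

for all $z\in C$. The convergence now follows from Lemma 2.4. $\square$

**Remark 5.3.** If $(k-1)(\eta-1)\le\kappa$, the search is unnecessary. Take $\lambda$ from Theorem 3.3 with $\nu=\eta-1$, and put $\beta=1-\rho/\lambda$. Let $V_n$ be the formula of Corollary 3.4(1) with $\varepsilon=\alpha_n/(2n)$, using the contractions $\Gamma_u$ from the proof of Theorem 4.2. Lemma 2.4 applies again. Then $U_n$ has prescribed coefficients, and its length is polynomial in $n/\alpha_n$.

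## 6. Application to a cohypomonotone inclusion

We finally consider the inclusion studied in [1], when its domain is bounded. Recall that $\kappa/2>1$.

**Theorem 6.1.** *Let $C$ be a bounded closed convex subset of $H$ with diameter $d$, $G\colon C\to H$ a $\nu$-Lipschitz mapping, and $B\subset H\times H$ a maximal monotone operator whose domain is contained in $C$. Suppose that $G+B$ is $\rho$-cohypomonotone, where $\nu,\rho>0$ and $\rho\nu\le\kappa/2$. Then $(G+B)^{-1}0$ is nonempty, closed, and convex. Moreover, starting from any point of $C$, one can compute $x'$ and $v'\in(G+B)x'$ with $\|v'\|\le\varepsilon\nu d$ by at most $\varepsilon^{-a}$ evaluations of $G$ and of resolvents of $B$.*

*Proof.* The operator $A=G+B$ is $\nu$-hypomonotone. Let $\mu$ be as in Theorem 3.3. For $u\in C$, the mapping $\Gamma_ux=(I+\mu B)^{-1}(u-\mu Gx)$ is a contraction of $C$ with constant $1/(1+\sigma)$, and its fixed point is $J_\mu u$. Theorem 3.3 gives the first assertion.

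Corollary 3.4(2) yields a point $\tilde x\in C$ such that $\|\tilde x-x\|\le\varepsilon d$ and $\|v\|\le\varepsilon\nu d$ for some $(x,v)\in A$. Put

$$x'=(I+\nu^{-1}B)^{-1}(\tilde x-\nu^{-1}G\tilde x),\qquad v'=\nu(\tilde x-x')+Gx'-G\tilde x.$$

Then $v'\in Ax'$. Since $x=(I+\nu^{-1}B)^{-1}(x-\nu^{-1}Gx+\nu^{-1}v)$, we have $\|x'-x\|\le3\varepsilon d$. Hence $\|v'\|\le2\nu\|x'-\tilde x\|\le8\varepsilon\nu d$. We conclude by replacing $\varepsilon$ with $\varepsilon/8$. $\square$

**Remark 6.2.** Theorem 6.1 covers problems for which necessarily $\rho\nu>1$. In Example 4.4, take $G=\Theta D$, and let $B$ be the normal cone operator of $C$. If $|x|=4$, then $\langle x-y,Gx-Gy\rangle\ge0$ for all $y\in C$. Hence $G+B$, like $G$, is $(1+t)$-cohypomonotone, and the theorem applies for small $t$. On the other hand, $G=-D$ near $0$, which forces $\rho\ge1$ and $\nu\ge1+t$.

For $\rho\nu<1$, the rate in [1] is much better than ours. We make no claim under the weak Minty condition, which is also treated there.
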